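# A squared self-adaptive stepsize for monotone variational inequalities: convergence threshold and sharp residual exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nwawuru, Echezona and Okeke proposed an anchored subgradient extragradient algorithm whose stepsize is updated with the square of the usual ratio $\|w_n-y_n\|/\|Aw_n-Ay_n\|$. We show that, for monotone Lipschitz operators on Hilbert spaces, the algorithm is governed by the product $\kappa=\mu\lambda_1$ of the stepsize parameter and the initial stepsize. Under a consistent version of their assumptions, it converges strongly for all admissible data if and only if $\kappa<1$. Suppose further that $\kappa<1$, that the fixed point mapping is the identity, and that the viscosity weights are $c/(n+c)$ with $c(1-\rho)>1$, where $\rho$ is the contraction constant. Then the best of the first $n$ iterates has residual $O(1/n)$, which is the optimal order, and the last one has residual $O(n^{-1+\kappa/2})$. No better worst-case exponent for the last iterate holds for all Lipschitz constants, and a loss proportional to $\kappa$ persists without constraints. The same results hold for the usual unsquared stepsize with $\kappa=\mu^2$.

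**Keywords** Subgradient extragradient · Variational inequality · Self-adaptive stepsize · Viscosity iteration · Last iterate · Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. The variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Its solution set is denoted by $VI(C,A)$. Given a mapping $T$ with fixed point set $F(T)$, one may also seek a point of $\Gamma=VI(C,A)\cap F(T)$. We measure the accuracy of $y\in C$ for (1.1) by the tangent residual

$$\mathcal R(y)=\operatorname{dist}\big(0,Ay+N_C(y)\big),$$

where $N_C$ is the normal cone.

Korpelevich's extragradient method [9] solves (1.1) with two projections onto $C$ per step. Censor, Gibali and Reich [5] replaced the second one by a projection onto a half-space, and Kraikaew and Saejung [10] obtained strong convergence by adding a Halpern anchor. To avoid using $L$, many algorithms adopt the rule

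$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n\Big\}, \tag{1.2}$$

where $w_n,y_n$ are the two points at which $A$ is evaluated (see Yang and Liu [20]). Nwawuru, Echezona and Okeke [13] combined a Halpern term, a viscosity term and inertia with the different rule

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|^2}{\|Aw_n-Ay_n\|^2},\lambda_n\Big\}. \tag{1.3}$$

Their estimate [13, (4.3)] is the one belonging to (1.2), so the effect of the square is not analysed there. They also assert in [13, Remark 3.4] that anchoring improves the speed of convergence, but they prove no rate. We therefore ask:

*For which $\mu$ and $\lambda_1$ does the anchored algorithm with rule (1.3) converge, and how do these two numbers determine its speed?*

Much is known about rates for other schemes. The extragradient method with a constant stepsize below $1/L$ has last-iterate residual $O(n^{-1/2})$ [3, 7]. Viscosity and Halpern iterations of a nonexpansive mapping reach $O(1/n)$ [12, 16]. Yoon and Ryu [22] designed an anchored extragradient method of order $1/n$ and proved that this order is optimal; see [2, 4, 11] for extensions. These extragradient methods place the anchor inside the step, and their stepsizes are restricted by $L$ or found by backtracking. Diakonikolas [6] dispenses with $L$ at the cost of an inner loop and a logarithm. Among recent adaptive methods without line search, [18] has last-iterate residual $o(n^{-1/2})$ and [14] has best-iterate residual $O(n^{-1/2})$.

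The works closest to our analysis concern inexact anchored proximal methods. Yang et al. [21] impose weighted summability on the errors. Jiang and Yoon [8] allow relative errors, but measure them from a specially extrapolated point.

**Remark 1.1** These results do not apply to the algorithm of [13]. Its anchor acts outside the extragradient map, and that map need not be nonexpansive [7, Theorem 3.2]. Moreover, (1.2) and (1.3) test only the pair $(w_n,y_n)$, so $\lambda_nL$ may exceed $1$ for every $n$.

Put $\kappa=\mu\lambda_1$. Under Assumptions 3.1 and 3.2 below, our contributions are the following.

(a) The algorithm converges strongly for all admissible data if and only if $\kappa<1$ (Theorem 4.4).

(b) Let $\kappa<1$ and $T=I$, and take the viscosity weights of Assumption 3.5. Then $\min_{k\le n}\mathcal R(y_k)=O(1/n)$ (Theorem 4.6). Thus the optimal order is reached without knowledge of $L$ and without line search.

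(c) In the setting of (b), $\mathcal R(y_n)=O(n^{-1+\kappa/2})$ (Theorem 4.8). For each $\gamma\in(0,\kappa)$ there is a Lipschitz constant for which the worst case is at least of order $n^{-1+\gamma/2}$ (Theorem 5.3). So the exponent $1-\kappa/2$ is sharp, and it tends to the unaccelerated value $1/2$ as $\kappa$ approaches the threshold in (a).

(d) In the same setting, a worst-case loss of exponent proportional to $\kappa$ occurs even when $C=H$ (Theorem 5.4).

(e) These statements also hold for rule (1.2), with $\kappa=\mu^2$ (Corollary 5.5).

Section 2 collects the tools and Sect. 3 states the algorithm. Section 4 proves the threshold and the upper bounds. Section 5 constructs the worst-case examples, and Sect. 6 concludes.

## 2 Preliminaries

**Definition 2.1** A mapping $T:H\to H$ is called

1. firmly nonexpansive if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$;
2. $\sigma$-demicontractive, with $\sigma\in[0,1)$, if $\|Tx-p\|^2\le\|x-p\|^2+\sigma\|x-Tx\|^2$ for all $x\in H$ and $p\in F(T)$.

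We say that $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

For a $\sigma$-demicontractive $T$, $p\in F(T)$ and $\beta\in(0,1)$, expanding the square gives

$$\|(1-\beta)x+\beta Tx-p\|^2\le\|x-p\|^2-\beta(1-\sigma-\beta)\|x-Tx\|^2. \tag{2.1}$$

In particular, $F(T)$ is the fixed point set of a quasi-nonexpansive mapping, so it is closed and convex.

**Lemma 2.2** [1] *The operator $A+N_C$ is maximal monotone, its zero set is $VI(C,A)$, and its graph is sequentially weak–strong closed. For $J_\lambda=(I+\lambda(A+N_C))^{-1}$, both $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive, $J_\lambda x=P_C(x-\lambda AJ_\lambda x)$, and*

$$\|J_{\lambda'}x-J_\lambda x\|\le(1-\lambda'/\lambda)\|x-J_\lambda x\|\qquad(0<\lambda'\le\lambda).$$

**Lemma 2.3** [17] *Let $a_n\ge0$, $s_n\in(0,1)$, $\sum s_n=\infty$ and $a_{n+1}\le(1-s_n)a_n+s_nr_n$. Suppose that $\limsup_j r_{n_j}\le0$ for every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

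The next lemma is a form of the standard interpolation of cocoercive operators (see [15]).

**Lemma 2.4** *Let $p_i,g_i\in H$ and $h_i\ge0$. Suppose that, for some $a,b>0$,*

$$\|g_i\|\le bh_i,\qquad\langle g_i-g_j,p_i-p_j\rangle\ge a(h_i^2+h_j^2)\quad(i\ne j).$$

*Then there is a monotone $(2b^2/a)$-Lipschitz operator $G:H\to H$ with $Gp_i=g_i$ for all $i$.*

*Proof* With $L_0=2b^2/a$ we have $\|g_i-g_j\|^2\le L_0\langle g_i-g_j,p_i-p_j\rangle$. Hence $p_i\mapsto p_i-2g_i/L_0$ is well defined and nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $U:H\to H$. Take $G=L_0(I-U)/2$. □

## 3 The algorithm

**Assumption 3.1**

1. $C$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz.
2. $T:H\to H$ is $\sigma$-demicontractive and $I-T$ is demiclosed at zero.
3. $f:H\to H$ is $\rho$-Lipschitz with $\rho\in[0,1)$, and $\Gamma\neq\emptyset$.

**Assumption 3.2**

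(a) $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

(b) $0\le\alpha_n\le\tau_n^2$, $\theta_n\ge0$, and $\theta_n\|x_n-x_{n-1}\|\le\Theta\tau_n^2$ for some constant $\Theta$.

(c) $0<\inf\beta_n\le\sup\beta_n<1-\sigma$.

**Algorithm 3.3** [13] Choose $\mu,\lambda_1>0$ and $x_0,x_1\in H$. For $n\ge1$ compute

$$\begin{cases}
w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nAw_n),\\
T_n=\{w\in H:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\},\\
z_n=P_{T_n}(w_n-\lambda_nAy_n),\\
q_n=(1-\beta_n)z_n+\beta_nTz_n,\\
x_{n+1}=\tau_nf(w_n)+(1-\tau_n)q_n.
\end{cases}$$

Define $\lambda_{n+1}$ by (1.3), with $\lambda_{n+1}=\lambda_n$ if $Aw_n=Ay_n$.

**Remark 3.4**

(i) In [13] one also requires $\alpha_n>a>0$. This is incompatible with $\alpha_n\le\tau_n^2\to0$, and we drop it. We order the weights in $q_n$ as in the proofs of [13], and we omit the stopping test.

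(ii) The stepsize stays equal to $\lambda_1$ as long as

$$\lambda_1^2\|Aw_n-Ay_n\|^2\le\kappa\|w_n-y_n\|^2. \tag{3.1}$$

For the rates we add the following hypothesis.

**Assumption 3.5** $\kappa<1$, $T=I$, and $\tau_n=c/(n+c)$ with $c(1-\rho)>1$.

## 4 Convergence analysis

Assumptions 3.1 and 3.2 hold throughout this section. Fix $p\in\Gamma$ and $R\ge\max\{\|x_0-p\|,\|x_1-p\|,\|f(p)-p\|\}$. The letter $K$ denotes positive constants, which may change from line to line and depend only on $\mu,\lambda_1,L,\rho,\Theta,R$ and, under Assumption 3.5, on $c$. Put

$$d_n=w_n-y_n,\quad e_n=z_n-y_n,\quad b_n=w_n-z_n,\quad\varepsilon_n=\frac{\lambda_n}{\lambda_{n+1}}-1,\quad J_n=J_{\lambda_n}.$$

The first lemma shows that each step is a hybrid proximal extragradient step in the sense of Solodov and Svaiter [19]. Part (c) is their basic estimate, written at an arbitrary point of the graph.

**Lemma 4.1**

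*(a) The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $1/K$, and $\sum\varepsilon_n\le K$.*

*(b) $b_n\in\lambda_n(A+N_C)y_n$ and $\|e_n\|^2\le\kappa(1+\varepsilon_n)^2\|d_n\|^2$.*

*(c) If $\bar w\in H$, $\bar z=J_n\bar w$ and $\bar b=\bar w-\bar z$, then*

$$\|z_n-\bar z\|^2\le\|w_n-\bar w\|^2+\|e_n\|^2-\|d_n-\bar b\|^2. \tag{4.1}$$

*(d) Each of $\mathcal R(y_n)$, $\|b_n\|$ and $\|w_n-J_nw_n\|$ is at most $K\|d_n\|$. Also $\|d_n\|\le K\|w_n-J_nw_n\|$.*

*Proof* (a) We have $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu/L^2\}$, and hence $\sum\varepsilon_n\le\lambda_1/\underline\lambda$.

(b) The vector $\nu_n=w_n-\lambda_nAw_n-y_n$ lies in $N_C(y_n)$. Projection onto $T_n$ subtracts a nonnegative multiple of $\nu_n$, which gives the inclusion. Since $y_n=P_{T_n}(w_n-\lambda_nAw_n)$,

$$\|e_n\|^2\le\lambda_n^2\|Aw_n-Ay_n\|^2\le\frac{\mu\lambda_n^2}{\lambda_{n+1}}\|d_n\|^2\le\kappa(1+\varepsilon_n)\|d_n\|^2.$$

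(c) The right side of (4.1) minus the left side equals $2\langle b_n-\bar b,y_n-\bar z\rangle$. This is nonnegative by monotonicity.

(d) The first two bounds follow from (a), (b) and $b_n=d_n-e_n$. Taking $\bar w=w_n$ in (4.1) gives $\|d_n-(w_n-J_nw_n)\|\le\|e_n\|$, and hence the third. Finally, Lemma 2.2 gives $\|y_n-J_nw_n\|\le\lambda_1L\|w_n-J_nw_n\|$. □

**Lemma 4.2** *Let $\kappa<1$. In the notation of Lemma 4.1(c),*

$$\|z_n-\bar z\|^2\le(1+K\varepsilon_n)\Big(\|w_n-\bar w\|^2+\frac{\kappa}{1-\kappa}\|\bar b\|^2\Big)-(1-\kappa)\Big\|d_n-\frac{\bar b}{1-\kappa}\Big\|^2. \tag{4.2}$$

*Proof* Since $I-J_n$ is nonexpansive, Lemma 4.1(d) gives $\|d_n\|\le K(\|w_n-\bar w\|+\|\bar b\|)$. Therefore

$$\|e_n\|^2\le\kappa\|d_n\|^2+K\varepsilon_n(\|w_n-\bar w\|^2+\|\bar b\|^2).$$

Insert this in (4.1) and use the identity

$$\kappa\|d\|^2-\|d-\bar b\|^2=\frac\kappa{1-\kappa}\|\bar b\|^2-(1-\kappa)\Big\|d-\frac{\bar b}{1-\kappa}\Big\|^2.\qquad\square$$

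**Lemma 4.3** *If $\kappa<1$, then $x_n,w_n,z_n,q_n$ lie within distance $K$ of $p$, and $\|w_n-x_n\|\le K\tau_n^2$.*

*Proof* By (2.1) and (4.2) with $\bar w=p$, we have $\|q_n-p\|\le\|z_n-p\|\le(1+K\varepsilon_n)\|w_n-p\|$. Also $\|w_n-p\|\le\|x_n-p\|+(R+\Theta)\tau_n$. Hence

$$\|x_{n+1}-p\|\le(1+K\varepsilon_n)\big[(1-(1-\rho)\tau_n)\|x_n-p\|+(2R+\Theta)\tau_n\big].$$

So $\max\{\|x_n-p\|,(2R+\Theta)/(1-\rho)\}$ grows by a factor of at most $1+K\varepsilon_n$ at step $n$. The product of these factors is at most $K$. The last assertion now follows from Assumption 3.2(b). □

**Theorem 4.4** *Let $\kappa=\mu\lambda_1$. If $\kappa<1$, then under Assumptions 3.1 and 3.2 the sequence $\{x_n\}$ converges strongly to the point $p=P_\Gamma f(p)$. If $\kappa\ge1$, there are data in $\mathbb R^2$ satisfying these assumptions for which $\{x_n\}$ does not converge.*

*Proof* Let $\kappa<1$. Given Lemma 4.1, the argument is the standard one. By (4.1), Lemma 4.1(b) and (2.1), there is $a>0$ such that, for large $n$,

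$$\|q_n-p\|^2\le\|w_n-p\|^2-\Delta_n,\qquad\Delta_n=a(\|d_n\|^2+\|z_n-Tz_n\|^2).$$

Using Lemma 4.3, we obtain

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\tau_n\rho\|w_n-p\|^2+(1-\tau_n)\|q_n-p\|^2+2\tau_n\langle f(p)-p,x_{n+1}-p\rangle\\&\le(1-(1-\rho)\tau_n)\|x_n-p\|^2-(1-\tau_n)\Delta_n+K\tau_n^2+2\tau_n\langle f(p)-p,x_{n+1}-p\rangle.\end{aligned}$$

Consider a subsequence along which $\liminf(\|x_{n+1}-p\|^2-\|x_n-p\|^2)\ge0$. Along it $\Delta_n\to0$, so $b_n$, $e_n$, $z_n-Tz_n$ and $x_{n+1}-z_n$ tend to zero. By Lemma 2.2 and demiclosedness, all weak cluster points of the corresponding $x_{n+1}$ lie in $\Gamma$. Thus $\limsup\langle f(p)-p,x_{n+1}-p\rangle\le0$ along the subsequence, and Lemma 2.3 gives $x_n\to p$.

Let $\kappa\ge1$. Take $H=C=\mathbb C$, $T=I$, $\alpha_n=\theta_n=0$ and $Ax=i\sqrt\kappa\,x/\lambda_1$. Then (3.1) always holds, and

$$z_n=(1-\kappa-i\sqrt\kappa)x_n,\qquad|1-\kappa-i\sqrt\kappa|^2=1-\kappa+\kappa^2.$$

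If $\kappa>1$, take $f=0$ and $x_1\ne0$. Then $|x_n|\to\infty$ for every admissible $\{\tau_n\}$.

If $\kappa=1$, take $f\equiv1$, with $\tau_n=1/n$ when $4\mid n$ and $\tau_n=2^{-n}$ otherwise. The sequence $x_{n+1}=\tau_n-i(1-\tau_n)x_n$ is bounded and satisfies

$$x_{4k+5}-1=(1-\tau_{4k+4})(x_{4k+1}-1)+O(16^{-k}).$$

Hence $x_{4k+1}\to1$, while $x_{4k+2}\to-i$. □

We turn to rates. We first compare the algorithm with an exact anchored proximal sequence, an idea used for other methods in [23]. The next lemma adapts the argument of Sabach and Shtern [16] to varying stepsizes.

**Lemma 4.5** *Under Assumption 3.5, let $\bar w_1=w_1$ and $\bar w_{n+1}=\tau_nf(\bar w_n)+(1-\tau_n)J_n\bar w_n$. Then $\|\bar w_n-p\|\le K$ and $\|\bar w_n-J_n\bar w_n\|\le K/n$.*

*Proof* By induction, $\|\bar w_n-p\|\le\max\{\|w_1-p\|,R/(1-\rho)\}$. Put $\delta_n=\|\bar w_{n+1}-\bar w_n\|$, so that $\|\bar w_n-J_n\bar w_n\|\le\delta_n+K/n$. Subtracting consecutive recursions and using Lemma 2.2, we get

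$$\delta_{n+1}\le(1-(1-\rho)\tau_{n+1})\delta_n+\varepsilon_n(\delta_n+K/n)+K/n^2.$$

With $a_n=(n+c)\delta_n$ and $r=c(1-\rho)-1>0$, this gives

$$a_{n+1}\le\Big(1-\frac r{n+c}\Big)a_n+\frac K{n+c}+\varepsilon_n(2a_n+K).$$

Thus $\max\{a_n,K/r,K\}$ grows by a factor of at most $1+3\varepsilon_n$ at step $n$, and so it is bounded. □

**Theorem 4.6** *Under Assumptions 3.1, 3.2 and 3.5,*

$$\sum_{k=1}^nk^2\|w_k-y_k\|^2\le Kn,\qquad\text{and hence}\qquad\min_{n/2\le k\le n}\mathcal R(y_k)\le\frac Kn.$$

*Proof* Take $\bar w_n$ from Lemma 4.5. Put $E_n=\|w_n-\bar w_n\|$ and $s_n=1-(1-\rho)\tau_n$. By Lemma 4.3,

$$E_{n+1}\le\rho\tau_nE_n+(1-\tau_n)\|z_n-J_n\bar w_n\|+K/n^2.$$

All terms are bounded. The Cauchy–Schwarz inequality, (4.2), Lemma 4.5 and the bound $\|d-x\|^2\ge\frac12\|d\|^2-\|x\|^2$ give

$$\begin{aligned}E_{n+1}^2&\le s_n\big(\rho\tau_nE_n^2+(1-\tau_n)\|z_n-J_n\bar w_n\|^2\big)+K/n^2\\&\le(1+K\varepsilon_n)s_n^2E_n^2-\tfrac{1-\kappa}2(1-\tau_n)^2\|d_n\|^2+K/n^2.\end{aligned}$$

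Now $(n+c)s_n\le n+c-1$ and $(n+c)(1-\tau_n)=n$. So $a_n=(n+c-1)^2E_n^2$ satisfies

$$a_{n+1}\le(1+K\varepsilon_n)a_n-\tfrac{1-\kappa}2n^2\|d_n\|^2+K,\qquad a_1=0.$$

Dropping the negative term shows that $a_n\le Kn$. Summing the inequality then proves the first assertion. The second follows from Lemma 4.1(d). □

Next we show that the combined displacement caused by the two anchors and the inertia varies slowly.

**Lemma 4.7** *Under Assumption 3.5, let $v_k=w_{k+1}-z_k$. Then $\|v_k\|\le K/k$ and*

$$\sum_{n/2\le k<n}\|v_{k+1}-v_k\|\le K/n.$$

*Proof* We have $v_k=\tau_k(f(w_k)-z_k)+(w_{k+1}-x_{k+1})$, so the first bound follows from Lemma 4.3. Since $w_{k+1}-w_k=v_k-b_k$ and $z_{k+1}-z_k=v_k-b_{k+1}$,

$$\|v_{k+1}-v_k\|\le K/k^2+K(\|d_k\|+\|d_{k+1}\|)/k.$$

By Theorem 4.6 and the Cauchy–Schwarz inequality, $\sum_{n/2\le k\le n}\|d_k\|\le K$. □

To reach the last iterate, we start a new proximal sequence at an iterate with small residual and steer it so that it ends at $w_n$. The moving comparison points of Zamani and Glineur [24] for subgradient methods are a related device.

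**Theorem 4.8** *Under Assumptions 3.1, 3.2 and 3.5, for all $n\ge1$,*

$$\mathcal R(y_n)\le K\,n^{-1+\kappa/2},$$

*where $K$ depends only on $\mu,\lambda_1,L,\rho,c,\Theta$ and $R$.*

*Proof* By Theorem 4.6 there is $m\in[n/2,n]$ with $\|d_m\|\le K/n$. We may assume $m<n$. Put $V=\max_{m\le k\le n}\|v_k\|\le K/n$ and $t_k=(n-k)/(1-\kappa)$. Starting from $\bar w_m=w_m$ and $g_{m-1}=0$, write $\bar z_k=J_k\bar w_k$ and $\bar b_k=\bar w_k-\bar z_k$, and for $m\le k<n$ define

$$g_k=\frac{z_k-\bar z_k}{1+t_{k+1}},\qquad\bar w_{k+1}=\bar z_k+v_k+g_k.$$

Then $w_k-\bar w_k=t_kg_{k-1}$ for $m\le k\le n$. In particular, $\bar w_n=w_n$. We estimate

$$\Phi_k=\big(\|\bar b_k-v_k\|^2+V^2+t_k\|g_{k-1}\|^2\big)^{1/2}.$$

Let $b'=(I-J_k)\bar w_{k+1}$. Firm nonexpansiveness gives $\|b'-\bar b_k\|^2\le\langle b'-\bar b_k,v_k-\bar b_k+g_k\rangle$. Consequently

$$\|b'-v_k\|^2\le\|\bar b_k-v_k\|^2+2\langle b'-\bar b_k,g_k\rangle-\|b'-\bar b_k\|^2\le\|\bar b_k-v_k\|^2+\|g_k\|^2. \tag{4.3}$$

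Put $\vartheta_k=\kappa/(n-k-\kappa)$. The choice of $t_k$ ensures that

$$\frac{t_k}{1+t_{k+1}}=1+\vartheta_k,\qquad\frac{\kappa}{(1-\kappa)(1+t_{k+1})}=\vartheta_k.$$

Let $\Psi_k=(\|b'-v_k\|^2+V^2+t_{k+1}\|g_k\|^2)^{1/2}$. From (4.3), (4.2) and $\|\bar b_k\|\le\|\bar b_k-v_k\|+V$, we obtain

$$\begin{aligned}\Psi_k^2&\le\|\bar b_k-v_k\|^2+V^2+\frac{\|z_k-\bar z_k\|^2}{1+t_{k+1}}\\&\le(1+K\varepsilon_k)\big[(1+\vartheta_k)\Phi_k^2+2\vartheta_kV\|\bar b_k-v_k\|\big]\\&\le(1+K\varepsilon_k)\big(\sqrt{1+\vartheta_k}\,\Phi_k+\vartheta_kV\big)^2.\end{aligned}$$

By Lemma 2.2, $\|\bar b_{k+1}-b'\|\le\varepsilon_k\|b'\|\le2\varepsilon_k\Psi_k$. The triangle inequality now yields

$$\Phi_{k+1}\le(1+K\varepsilon_k)\big(\sqrt{1+\vartheta_k}\,\Phi_k+\vartheta_kV\big)+\|v_{k+1}-v_k\|. \tag{4.4}$$

Lemma 4.1(d) gives $\Phi_m\le K/n$. Moreover,

$$\prod_{j=k}^{n-1}(1+\vartheta_j)=\prod_{\ell=1}^{n-k}\frac{\ell}{\ell-\kappa}\le K(n-k)^\kappa.$$

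Iterating (4.4) and using Lemma 4.7, we conclude that

$$\Phi_n\le Kn^{\kappa/2-1}+KV\sum_{\ell=1}^n\ell^{\kappa/2-1}\le Kn^{\kappa/2-1}.$$

Finally, $\|w_n-J_nw_n\|=\|\bar b_n\|\le2\Phi_n$, and Lemma 4.1(d) completes the proof. □

## 5 Worst-case illustrations

Fix $\mu,\lambda_1$ with $\kappa<1$, and fix $c>1$. A *basic instance* consists of data satisfying Assumption 3.1 with

$$T=I,\quad f\equiv u,\quad\alpha_k=\theta_k=0,\quad x_0=x_1,\quad\tau_k=\frac c{k+c},\quad0\in VI(C,A),\quad\|u\|,\|x_1\|\le1.$$

Theorem 4.8 applies to all basic instances with a given $L$, with one constant $K$.

Replacing $(A,\mu,\lambda_k)$ by $(\lambda_1A,\kappa,\lambda_k/\lambda_1)$ leaves the iterates unchanged, so in the proofs we take $\lambda_1=1$. It is also enough to bound $\|u\|$ and $\|x_1\|$ independently of the horizon $N$, because the dilation $A\mapsto r^{-1}A(r\,\cdot)$ preserves the Lipschitz constant and the stepsize rule.

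Both constructions use parameters $\gamma\in(0,1)$ and $\eta\in(0,1]$, and integers $\ell_0\ge4$ and $N\ge4\ell_0$. Write $\ell=N+\ell_0-k$ and define

$$h_k^2=\frac{1+\eta(N/\ell)^\gamma}{k^2},\qquad d\mathfrak m(t)=\eta N^{\gamma-2}\gamma t^{\gamma-1}dt,\qquad\Pi_N=1,\quad\Pi_{k+1}=(1-\tau_k)\Pi_k.$$

For any sequence $\{a_k\}$ put $\hat a_k=a_{k+1}/(1-\tau_k)$. In this section $K$ depends only on $c$, and in Lemma 5.2 and Theorem 5.3 also on $\gamma$. With $\tau_0=1$, we have $\tau_{k-1}\ge1/k$ and $\hat h_k\le2ch_k$. Also $1/K\le\Pi_k\le K$ for $N/3\le k\le N+1$.

Complex $L^2$ spaces are regarded as real Hilbert spaces. On them, $S$ denotes multiplication by $i\sqrt t$, which is skew.

We shall prescribe an operator $G$ at points indexed by $k=1,\dots,N$, to which we assign the level $h_k$, and at the origin, where $G0=0$ and the level is $0$. The *pairing* of two such points $x,x'$ is $\langle Gx-Gx',x-x'\rangle$. The first lemma supplies the positive pairings required by Lemma 2.4.

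**Lemma 5.1** *Let $\xi_0,\xi_1,\dots$ be the unit vectors of $\ell_2$. Put $\mathsf w_k=h_k\xi_k$ and $\mathsf y_k=\frac12h_k\xi_k-h_k\xi_0$, and prescribe*

$$G\mathsf w_k=\mathsf w_k-\mathsf y_k,\qquad G\mathsf y_k=\mathsf w_k-\hat{\mathsf w}_k.$$

*These values have norm at most $Kh_k$. Any two distinct prescribed points, with levels $h,h'$, have pairing at least $(h^2+h'^2)/3$.*

*Proof* The norm bound is clear. A point $x$ of level $h$ has $\langle Gx,x\rangle=h^2/2$. If $x,x'$ have different indices, or one of them is the origin, then $\langle Gx,x'\rangle\le0$. The remaining pairs $\mathsf w_k,\mathsf y_k$ have pairing $3h_k^2/4$. □

The next lemma produces the growth. The exponent comes from the fact that a gamma distribution of shape $\gamma$ has mean and variance both equal to $\gamma$.

**Lemma 5.2** *Let $\gamma,\delta\in(0,1)$. If $\ell_0$ is large enough and $\eta$ is small enough, then for every $N\ge4\ell_0$ there are $W_k,Y_k\in X=L^2([1/N,1],\mathfrak m;\mathbb C)$ with $W_1=0$ and $W_k-\hat W_k=SY_k$ such that the vectors $D_k=W_k-Y_k$ and $E_k=\hat W_k-Y_k$ satisfy, for $k\le N+1$,*

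$$\|D_k\|+\|E_k\|\le Kh_k,\qquad h_k^2\le K(\|D_k\|^2+k^{-2}), \tag{5.1}$$

$$\|E_k\|^2\le\gamma\|D_k\|^2+\delta^2h_k^2,\qquad|\langle D_k,E_k\rangle|\le\delta^2h_k^2/3. \tag{5.2}$$

*Proof* Let $r_k=\min\{1,\max\{0,4k/N-2\}\}$, and set

$$\zeta_k=\Pi_k(1-i\sqrt t)^{-\ell},\qquad m_k=\frac{r_k(1-\gamma+t\ell)}{\sqrt t},\qquad W_k=\zeta_km_k,\qquad Y_k=S^{-1}(W_k-\hat W_k).$$

Since $\hat W_k=\zeta_k(1-i\sqrt t)m_{k+1}$, we find

$$D_k=\zeta_k(m_k-m_{k+1})\Big(1+\frac i{\sqrt t}\Big),\qquad E_k=i\zeta_k\Big(\frac{m_k-m_{k+1}}{\sqrt t}-\sqrt t\,m_{k+1}\Big).$$

We use the bound $(1+t)^{-\ell}\le2^{-t\ell}$, valid on $[0,1]$.

*Case 1: $k<3N/4$.* Here $h_k^2\le5/k^2$, and $D_k=E_k=0$ if $k<N/3$. Otherwise, $t\ge1/N$ and $N/4\le\ell\le2N$ give $|m_k-m_{k+1}|\le K\sqrt t$ and $\sqrt t\,m_{k+1}\le1+2tN$. Therefore

$$\|D_k\|^2+\|E_k\|^2\le K\int_0^1(1+tN)^22^{-tN/4}\,d\mathfrak m\le K\eta N^{-2}\le K\eta h_k^2.$$

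So (5.1) and (5.2) hold when $\eta$ is small.

*Case 2: $k\ge3N/4$.* Now $m_k-m_{k+1}=\sqrt t$. Hence $|D_k|^2$, $|E_k|^2$ and $\operatorname{Re}(D_k\overline{E_k})$ equal $\Pi_k^2(1+t)^{-\ell}$ multiplied respectively by

$$1+t,\qquad(\gamma-t(\ell-1))^2,\qquad\gamma-t(\ell-1).$$

Extending their integrals to $[0,1]$ changes them by at most $K\eta N^{-2}$. Substitute $x=t\ell$ and put

$$a_k=\eta\,\Pi_k^2N^{-2}(N/\ell)^\gamma\int_0^\infty\gamma x^{\gamma-1}e^{-x}dx.$$

Dominated convergence and the moments of the gamma distribution show that, up to errors of at most $K\eta N^{-2}$,

$$\|D_k\|^2=(1+o(1))a_k,\qquad\|E_k\|^2=(\gamma+o(1))a_k,\qquad\langle D_k,E_k\rangle=o(1)a_k.$$

Each $o(1)$ depends only on $\gamma$ and $\ell$, and tends to zero as $\ell\to\infty$. We have $\ell\ge\ell_0-1$, and $a_k+k^{-2}$ lies between $h_k^2/K$ and $Kh_k^2$. So (5.1) and (5.2) hold when $\ell_0$ is large and $\eta$ is small. □

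**Theorem 5.3** *Let $0<\gamma<\kappa<1$ and $c>1$. There are $L,c_1>0$ such that, for every sufficiently large $N$, some basic instance with an $L$-Lipschitz operator and a closed subspace $C$ satisfies*

$$\mathcal R(y_N)\ge c_1N^{-1+\gamma/2}.$$

*Consequently, the exponent in Theorem 4.8 cannot be improved.*

*Proof* Let $\delta>0$ be small in terms of $c,\gamma,\kappa$, and apply Lemma 5.2.

*Step 1: the operator.* On $H'=X\oplus\ell_2\oplus X\oplus\ell_2$ consider the skew operator

$$B(a,b,a',b')=(Sa-\delta^{-2}a',\,0,\,\delta^{-2}a,\,0).$$

Put $\chi_k=\delta^2(SD_k-E_k)$, so that $\|\chi_k\|+\|\hat\chi_k\|\le K\delta^2h_k$ for $k\le N$. With a constant $\Lambda$ to be chosen, prescribe

$$\begin{aligned}w_k'&=(W_k,\ \delta\mathsf w_k,\ \chi_k,\ \delta\mathsf w_k),&Gw_k'&=\big(0,\ \delta(\mathsf w_k-\mathsf y_k),\ \hat\chi_k-\delta^{-2}D_k,\ \Lambda\delta^{-1}\mathsf w_k\big),\\y_k'&=(Y_k,\ \delta\mathsf y_k,\ 0,\ 0),&Gy_k'&=\big(0,\ \delta(\mathsf w_k-\hat{\mathsf w}_k),\ 0,\ \Lambda\delta^{-1}\mathsf w_k-\delta\hat{\mathsf w}_k\big).\end{aligned}$$

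Consider two distinct prescribed points with levels $h,h'$. The first component contributes nothing to their pairing. By Lemma 5.1, the second contributes at least $\delta^2(h^2+h'^2)/3$.

Suppose the pair is not of the form $\{w_k',y_k'\}$. Let $\Sigma$ be the sum of $h_j^2$ over those points $w_j'$ that belong to the pair. The third component contributes at least $-K\Sigma$, and the fourth at least $\Lambda\Sigma$. We choose $\Lambda$ equal to this $K$.

For the pair $\{w_k',y_k'\}$, the fourth component contributes zero. By (5.2), the third contributes

$$\langle\hat\chi_k,\chi_k\rangle+\langle D_k,E_k\rangle\ge-(K\delta^4+\delta^2/3)h_k^2.$$

For small $\delta$, all pairings are therefore at least $\delta^2(h^2+h'^2)/8$. The prescribed values have norm at most $K\delta^{-2}h_k$. By Lemma 2.4, $G$ extends to a monotone operator on $H'$ whose Lipschitz constant does not depend on $N$.

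Let $H=H'\oplus\mathbb R$, and let $C$ be the subspace formed by the first two components. For $M>0$ define

$$A(x',s)=(Bx'+Gx',M),\qquad u=(0,1),\qquad x_1=(w_1',1).$$

Then $A$ is monotone and $L$-Lipschitz, with $L$ independent of $N$ and $M$. Since $A0\perp C$, the origin is a solution. Also $\|x_1\|\le K$.

*Step 2: a model trajectory.* Put $w_k^*=(w_k',\tau_{k-1})$ and $y_k^*=(y_k',0)$. The first component of $Aw_k^*$ is $SW_k-SD_k+E_k=SY_k+E_k=D_k$. Checking the other components in the same way gives

$$Aw_k^*-Ay_k^*=\big(E_k,\ \delta(\hat{\mathsf w}_k-\mathsf y_k),\ \hat\chi_k,\ \delta\hat{\mathsf w}_k,\ 0\big)$$

and

$$y_k^*=P_C(w_k^*-Aw_k^*),\qquad w_{k+1}^*=\tau_ku+(1-\tau_k)(y_k^*+Aw_k^*-Ay_k^*). \tag{5.3}$$

We have $\|w_k^*-y_k^*\|^2\ge\|D_k\|^2+k^{-2}$. So (5.1) and (5.2) give, for small $\delta$,

$$\|Aw_k^*-Ay_k^*\|^2\le(\gamma+K\delta^2)\|w_k^*-y_k^*\|^2<\kappa\|w_k^*-y_k^*\|^2. \tag{5.4}$$

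*Step 3: the actual trajectory.* For $w\in H$, let $y=P_C(w-Aw)$, $\nu=w-Aw-y$ and $e=Aw-Ay$. The quantities $y$, $e$ and $\langle\nu,e\rangle$ do not depend on $M$, whereas $\|\nu\|\to\infty$ as $M\to\infty$. For large $M$, the half-space step with stepsize $1$ therefore returns

$$z=y+e-\frac{\langle\nu,e\rangle}{\|\nu\|^2}\nu.$$

This tends to $y+e$ as $M\to\infty$, uniformly for $w$ in bounded sets.

By (5.3) and induction on $k\le N$, the iterates $w_k,y_k$ of Algorithm 3.3 tend to $w_k^*,y_k^*$ as $M\to\infty$. At each stage, the strict inequality (5.4) ensures (3.1) for large $M$, so the stepsize remains $1$.

Finally, $\mathcal R(y)=\|P_CAy\|$ is continuous on $C$ and independent of $M$. The second component of $Ay_N^*$ shows that

$$\mathcal R(y_N^*)\ge\delta h_N\ge\delta\sqrt\eta\,\ell_0^{-\gamma/2}N^{-1+\gamma/2}.$$

Taking $M$ large completes the proof. □

The last example shows that a polynomial loss does not require a constraint.

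**Theorem 5.4** *For each $c>1$ there are $c_0\in(0,1)$ and $L_0>0$ with the following property. For every $\mu,\lambda_1$ with $\kappa<1$ there is $c_1>0$ such that, for every sufficiently large $N$, some basic instance with $C=H$ and $\lambda_1L\le L_0$ satisfies*

$$\|Ay_N\|\ge c_1N^{-1+c_0\kappa/2}.$$

*Proof* Put $\omega=\sqrt\kappa/2$, $\eta=1$ and $\ell_0=\lceil\omega^{-2}\rceil$. The numbers $\delta,\gamma\in(0,1)$ are chosen below. Let

$$X=L^2([4/N,\omega^2],\mathfrak m;\mathbb C),\qquad H=\mathbb R\oplus X\oplus\ell_2,\qquad B(a,b,b')=(\omega a,Sb,0).$$

The operator $B$ is monotone and $\|B\|\le\omega$. Take $u=(1/\omega,0,0)$.

In the first component, set $a_1=1/\omega$ and $a_{k+1}=\tau_k/\omega+(1-\tau_k)(1-\omega+\omega^2)a_k$. Then $\omega a_k\ge1/k$.

In the second component, let $\psi(x)=\min\{1,\max\{0,2-x\}\}$ and $s=1-i\sqrt t-t$, and define

$$W_k=\frac{\Pi_ks^{-\ell}\psi(t\ell)}{\sqrt t},\qquad Y_k=W_k-SW_k,\qquad\phi_k=sW_k-\hat W_k.$$

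Thus $SY_k+\phi_k=W_k-\hat W_k$. We have $W_k=0$ for $k\le N/2$, and $e^{-t}\le|s|\le1$. Hence $|W_k|+|Y_k|\le K/\sqrt t$ for all $k\le N$. Moreover,

$$\phi_k=\Pi_ks^{1-\ell}\,\frac{\psi(t\ell)-\psi(t(\ell-1))}{\sqrt t}$$

is bounded by $K\sqrt t$ and vanishes outside $[1/\ell,4/\ell]$. The $\mathfrak m$-measure of this interval is at most $(4^\gamma-1)h_k^2\le3\gamma h_k^2$. So, for all $j,k\le N$,

$$\|\phi_k\|^2+|\langle\phi_k,W_j\rangle|+|\langle\phi_k,Y_j\rangle|\le K\gamma h_k^2. \tag{5.5}$$

Prescribe

$$\begin{aligned}w_k&=(a_k,\ W_k,\ \delta\mathsf w_k),&Gw_k&=(0,\ 0,\ \delta(\mathsf w_k-\mathsf y_k)),\\y_k&=((1-\omega)a_k,\ Y_k,\ \delta\mathsf y_k),&Gy_k&=(0,\ \phi_k,\ \delta(\mathsf w_k-\hat{\mathsf w}_k)).\end{aligned}$$

Take $\gamma=\delta^2/K_1$, with $K_1$ large in terms of $c$. By Lemma 5.1 and (5.5), all pairings are at least $\delta^2(h^2+h'^2)/4$, and the values have norm at most $K\delta h_k$. Lemma 2.4 gives a monotone operator $A=B+G$ with $A0=0$, whose Lipschitz constant is bounded in terms of $c$ alone. By construction,

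$$y_k=w_k-Aw_k,\qquad w_{k+1}=\tau_ku+(1-\tau_k)(w_k-Ay_k).$$

It remains to verify (3.1). Since $|SW_k|\ge1$ wherever $t\le1/\ell$, we have $\|SW_k\|^2\ge N^{-2}((N/\ell)^\gamma-4)$. Using this for $k\ge N/2$, and $(N/\ell)^\gamma\le2$ for $k<N/2$, we get

$$h_k^2\le17(\|SW_k\|^2+k^{-2})\le17\|w_k-y_k\|^2.$$

Therefore $\|Aw_k-Ay_k\|\le(\omega+K_2\delta)\|w_k-y_k\|$, where $K_2\ge1$ depends only on $c$. Choose $\delta=\sqrt\kappa/(2K_2)$. Then (3.1) holds, so $w_k,y_k$ are the iterates of Algorithm 3.3 started at $w_1$. Also $\gamma=c_0\kappa$ with $c_0=1/(4K_1K_2^2)$. Finally,

$$\|Ay_N\|\ge\delta h_N\ge\delta\ell_0^{-\gamma/2}N^{-1+\gamma/2}.\qquad\square$$

**Corollary 5.5** *If (1.3) is replaced by (1.2) in Algorithm 3.3, then Theorems 4.4, 4.6, 4.8, 5.3 and 5.4 hold, under their stated assumptions, with $\kappa=\mu^2$.*

*Proof* The proofs use the stepsize rule only through Lemma 4.1(a), Lemma 4.1(b) and Remark 3.4(ii). For (1.2) we have $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_n\|Aw_n-Ay_n\|\le\mu(1+\varepsilon_n)\|d_n\|$. The stepsize is unchanged whenever (3.1) holds with $\kappa=\mu^2$. The normalization $\lambda_1=1$ now leaves $\mu$ unchanged. □

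## 6 Conclusion

With the squared rule of [13], the initial stepsize is no longer a free parameter: convergence for all admissible data holds exactly when $\mu\lambda_1<1$. For $T=I$ and the weights of Assumption 3.5, the algorithm is accelerated. Its best iterate has the optimal order $1/n$, and the best last-iterate exponent valid for all Lipschitz constants is $1-\mu\lambda_1/2$. For the usual rule (1.2), that exponent is $1-\mu^2/2$.

We have proved no rate for a general demicontractive $T$, and we have not optimized the dependence of the constants on $L$. The lower bounds are worst-case statements: the instances are infinite-dimensional and depend on $N$, and in Theorem 5.3 the constant $L$ depends on $\gamma$. For $C=H$, the loss of exponent lies between $c_0\kappa/2$ and $\kappa/2$, and we have not determined its exact value.
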